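# Short Proofs of the High-Rate and Zero-Rate Theorems for Finite Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Gündüz determined when the Gibbs-relabeling method (GRM) meets the Shannon lower bound (SLB) under squared error. For a finite mixture of densities on $\mathbb R^d$ with finite second moment, this happens at a given distortion exactly when each component meets its own SLB there. We derive this criterion from one identity for the excess rate. For a nondegenerate scalar Gaussian mixture model (GMM) at positive rate, GRM attains the rate-distortion function (RDF) only up to the smallest component variance. We prove this by comparing coefficients of quadratic polynomials, in place of Rose's discreteness theorem.

We also give a direct proof of their zero-rate expansion $R(D_{\max}-\delta)=\delta/(2\tau^2)+o(\delta)$, where $\tau^2$ is the sub-Gaussian proxy, and of its attainment by two codewords. This proof covers every nonconstant source with finite second moment. As a by-product, we determine when GRM attains a positive value of the RDF of a nondegenerate GMM in any dimension.

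**Index Terms:** Gaussian mixture models, rate-distortion theory, Shannon lower bound, stochastic scalar quantization.

## I. Introduction

A common way to compress a mixture source $X$ is to describe a component label $T$ and then use a code designed for that component. When does such a two-stage description lose nothing, and what should replace it when the rate is too small to pay for the label?

Gray's conditional rate-distortion theory [2] gives the bounds
$$
R_{X|T}(D)\le R(D)\le I(X;T)+R_{X|T}(D).
$$
Sending the label losslessly, as in PrismQuant [3], costs its entropy. Wang and Gündüz [1] showed that simulating a posterior sample of the label achieves the upper bound, and called this scheme GRM. Their main theorem characterizes when GRM meets the SLB. They specialized it to GMMs and gave a converse for scalar GMMs. For low rates, they showed that stochastic scalar quantization (SSQ) with two codewords is optimal to first order for a GMM.

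This paper gives shorter proofs of these results. Its contributions are the following.

- **The SLB criterion** [1, Theorems 1 and 2, Corollary 2]. One identity gives both directions. The original argument is already short and also rests on the SLB and the concavity of the logarithm. It applies the equality case of Jensen's inequality to an optimal distortion allocation, whose existence it does not prove. Our proof needs no optimal allocation.
- **The scalar converse** [1, Remark 2]. The original argument uses strictness of the mixture SLB and Rose's theorem on discreteness of optimal reproductions [4]. We use neither. The posteriors of an optimal channel are exponential tilts of one another, and tilting a Gaussian does not change its variance.
- **The zero-rate theorem** [1, Theorem 3]. We read the nonzero codeword directly from the definition of $\tau^2$. This removes all three parts of [1, Appendix B]: the variational formula for $\tau^2$, the Taylor expansion of mutual information, and the truncation of likelihood ratios.

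The tools are classical. Lemma 1 is the identity behind Blahut's algorithm [5], [6]. The lower bound in Theorem 3 is the usual sub-Gaussian change of measure, as in [7]. The use of a rare symbol is familiar from Verdú's capacity per unit cost [8] and Rose's mass growing [4].

The closest work on the zero-rate slope besides [1] is by Zou *et al.* [9, Theorem 5]. They treat compactly supported scalar sources under Bregman losses through the optimality conditions for output laws. Their assumptions exclude GMMs. Our binary construction uses the perturbation that underlies those conditions, but requires no optimal output law.

Section II fixes notation and proves the one lemma we need. Section III treats GRM, Section IV treats SSQ, and Section V concludes. The Appendix settles the multivariate optimality question left open in [1, Remark 4]. The main proofs do not depend on it.

## II. Problem Formulation

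### A. Source and Rate-Distortion Function

Let $X\in\mathbb R^d$ satisfy $\mathbb E\|X\|^2<\infty$, and put $D_{\max}:=\mathbb E\|X-\mathbb EX\|^2$. In nats, the RDF is
$$
R(D):=\inf\{I(X;Y):\ \mathbb E\|X-Y\|^2\le D\}.
$$
We use three textbook facts [10], [11].

**(F1)** The function $R$ is finite and convex, hence continuous, on $(0,\infty)$. It is strictly decreasing on $(0,D_{\max})$.

**(F2)** If $X$ has a density, then for $D>0$,
$$
R(D)\ge \mathrm{SLB}(D):=h(X)-\tfrac d2\log(2\pi eD/d).
$$

**(F3)** If $X\sim\mathcal N(\mu,\Sigma)$ and $\Sigma\succ0$ has eigenvalues $\lambda_1,\dots,\lambda_d$, then for $D>0$,
$$
R(D)=\min\Bigl\{\tfrac12\sum_m\log\frac{\lambda_m}{n_m}:\ 0<n_m\le\lambda_m,\ \sum_m n_m\le D\Bigr\}.
$$
Each choice of $(n_m)$ is realized by a test channel. Let $N=\operatorname{diag}(n_m)$ in an eigenbasis of $\Sigma$, and take $Y\sim\mathcal N(\mu,\Sigma-N)$ and $X\mid Y\sim\mathcal N(Y,N)$. The distortion is $\operatorname{tr}N$, and $I(X;Y)$ is the displayed objective.

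### B. Mixtures and the GRM Rate

A finite mixture has a label $T\in\{1,\dots,K\}$ with $P(T=k)=\pi_k>0$, and $X$ has density $f_k$ given $T=k$. Let $R_k$ and $\mathrm{SLB}_k$ be the RDF and SLB of $f_k$. By a GMM we always mean the nondegenerate case $f_k=\mathcal N(\mu_k,\Sigma_k)$ with $\Sigma_k\succ0$. The eigenvalues of $\Sigma_k$ are $\lambda_{k,m}$, written $\sigma_k^2$ when $d=1$.

The rate of GRM, as defined in [1], is
$$
R_{\mathrm{GRM}}(D):=I(X;T)+\inf_{\sum_k\pi_kD_k=D}\ \sum_k\pi_kR_k(D_k). \tag{1}
$$
Since $R_k(0)=\infty$, we may restrict to allocations with all $D_k>0$.

Given one test channel per component, let $Y$ be the output of the channel selected by $T$. Then
$$
I(X;Y)\le I(X;T,Y)=I(X;T)+\sum_k\pi_kI(X;Y\mid T=k).
$$
Together with (F2), this gives
$$
\mathrm{SLB}(D)\le R(D)\le R_{\mathrm{GRM}}(D). \tag{2}
$$

### C. Gibbs Channels

Consider channels $W$ from $X$ to an output $U$, which is either a reproduction $Y$ or a pair consisting of a label and a reproduction $Y$. For $\theta>0$, define
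$$
L_\theta(W):=I(X;U)+\frac{\mathbb E\|X-Y\|^2}{2\theta}.
$$
A probability law $Q$ on the output space determines the Gibbs channel
$$
G_x(du):=\frac{e^{-\|x-y\|^2/(2\theta)}}{Z(x)}\,Q(du),\qquad
Z(x):=\int e^{-\|x-y\|^2/(2\theta)}\,Q(du),
$$
where $y$ is the reproduction contained in $u$.

**Lemma 1** (Gibbs channels [5], [6]).

1. For every $Q$, we have $L_\theta(G)\le-\mathbb E\log Z(X)$.
2. If $W$ minimizes $L_\theta$ and $Q$ is its output law, then $W_X=G_X$ almost surely.

*Proof.* For any channel $W$, the definition of $G$ gives
$$
\mathbb E D_{\mathrm{KL}}(W_X\|Q)+\frac{\mathbb E\|X-Y\|^2}{2\theta}
=\mathbb E D_{\mathrm{KL}}(W_X\|G_X)+\mathbb E[-\log Z(X)],
$$
with all four terms in $[0,\infty]$. The first term is at least $I(X;U)$, with equality if $Q$ is the output law. Taking $W=G$ proves 1). In case 2), we get $L_\theta(W)\ge\mathbb E D_{\mathrm{KL}}(W_X\|G_X)+L_\theta(G)$. Since $L_\theta(W)$ is finite and minimal, the divergence vanishes. ∎

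## III. Gibbs Relabeling for Finite Mixtures and GMMs

### A. The SLB Criterion

We begin with the main theorem. Its proof uses only (F1) and (F2).

**Theorem 1** (When GRM meets the SLB [1, Theorem 2]). Let $X$ be a finite mixture of densities on $\mathbb R^d$ with finite second moment, and let $D>0$. Then $R_{\mathrm{GRM}}(D)=\mathrm{SLB}(D)$ if and only if $R_k(D)=\mathrm{SLB}_k(D)$ for all $k$. In that case $R_{\mathrm{GRM}}(D)=R(D)$.

*Proof.* We have $h(X)=I(X;T)+\sum_k\pi_kh(f_k)$, and no term is $+\infty$. If some $h(f_k)=-\infty$, both conditions fail. Otherwise set $\Delta_k:=R_k-\mathrm{SLB}_k\ge0$ and $\psi(r):=r-1-\log r$. Every allocation satisfies $\sum_k\pi_k(D_k/D-1)=0$, so (1) becomes
$$
R_{\mathrm{GRM}}(D)-\mathrm{SLB}(D)
=\inf_{\sum_k\pi_kD_k=D}\ \sum_k\pi_k\Bigl[\Delta_k(D_k)+\tfrac d2\,\psi(D_k/D)\Bigr]. \tag{3}
$$
As a function of $D_k\in(0,\infty)$, the $k$th bracket is continuous and tends to infinity at both ends. It is positive for $D_k\ne D$ and equals $\Delta_k(D)$ at $D_k=D$.

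If all $\Delta_k(D)$ vanish, the allocation $D_k\equiv D$ makes (3) zero. If some $\Delta_k(D)>0$, that bracket is bounded away from zero, so (3) is positive. The last assertion follows from (2). ∎

### B. Gaussian Mixtures

**Corollary 1** (The fully active interval [1, Theorem 1, Corollary 2, Remark 4]). For a GMM and $D>0$, we have $R_{\mathrm{GRM}}(D)=R(D)=\mathrm{SLB}(D)$ if and only if $D/d\le\min_{k,m}\lambda_{k,m}$.

*Proof.* By (F3), $\Delta_k(D)$ is the minimum of $\frac12\sum_m\log\frac{D/d}{n_m}$ subject to $0<n_m\le\lambda_{k,m}$ and $\sum_mn_m\le D$. By the arithmetic-geometric mean inequality, it is zero exactly when $n_m\equiv D/d$ is feasible. Apply Theorem 1. ∎

Outside this interval, GRM could still attain the RDF while missing the SLB. The next theorem excludes this in dimension one.

**Theorem 2** (Scalar converse [1, Remark 2]). For a scalar GMM and $0<D<D_{\max}$, we have $R_{\mathrm{GRM}}(D)=R(D)$ if and only if $D\le\min_k\sigma_k^2$.

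*Proof.* Sufficiency follows from Corollary 1. For necessity, suppose $R_{\mathrm{GRM}}(D)=R(D)$. We keep $d$ general until the last line, for use in the Appendix.

*An optimal channel.* The infimum in (1) is attained, because allocations are bounded and each $R_k$ is continuous and tends to infinity at zero. Take a minimizing allocation and optimal component channels from (F3). Then $U=(T,Y)$ has $I(X;U)=R(D)$ and distortion at most $D$, and
$$
X\mid U=(k,y)\ \sim\ \mathcal N(y,N_k),\qquad 0\prec N_k\preceq\Sigma_k .
$$
By (F1), there is $\theta>0$ such that $D$ minimizes $t\mapsto R(t)+t/(2\theta)$. Since $I(X;U)\ge I(X;Y)$, every channel has $L_\theta\ge R(D)+D/(2\theta)$. Hence our channel minimizes $L_\theta$, and its distortion is exactly $D$.

*Comparison of posteriors.* Let $Q$ be the law of $U$, and let $f_X$ be the density of $X$. By Lemma 1 and Bayes' rule, for $Q$-almost every $(k,y)$,
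$$
\log\mathcal N(x;y,N_k)+\frac{\|x-y\|^2}{2\theta}=\log\frac{f_X(x)}{Z(x)}
\quad\text{for almost every }x. \tag{4}
$$
The left side is a quadratic polynomial in $x$ with Hessian $\theta^{-1}\mathbf I-N_k^{-1}$. The right side does not depend on $(k,y)$. Every label has positive probability, so all $N_k$ equal one matrix $N$, and $\operatorname{tr}N=D$.

For $d=1$, this says $D=N\le\sigma_k^2$ for every $k$. ∎

## IV. Stochastic Scalar Quantization and the Zero-Rate Boundary

The SSQ rate $R_M(D)$ is defined like $R(D)$, with $Y$ restricted to at most $M$ values. This agrees with the definition in [1], since indices that share a codeword can be merged. In particular,
$$
R\le R_M\le R_2\qquad(M\ge2). \tag{5}
$$
Translate the source so that $\mathbb EX=0$, and define
$$
\tau^2:=\sup_{v\ne0}\frac{2}{\|v\|^2}\log\mathbb E e^{v^{\mathsf T}X}.
$$
For nonconstant $X$, strict Jensen's inequality gives $\tau^2\in(0,\infty]$, and we set $1/\infty=0$. For a GMM, $\tau^2$ is finite, because the log-moment generating function is smooth and is $O(\|v\|^2)$ both at zero and at infinity.

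**Theorem 3** (Zero-rate boundary; [1, Theorem 3] for GMMs). Let $X\in\mathbb R^d$ be nonconstant with finite second moment. Then
$$
R(D)\ge\frac{D_{\max}-D}{2\tau^2},\qquad 0\le D\le D_{\max}.
$$
As $\delta\downarrow0$, both $R(D_{\max}-\delta)$ and $R_M(D_{\max}-\delta)$, for every $M\ge2$, equal $\delta/(2\tau^2)+o(\delta)$.

*Proof.* For $0<\theta<\infty$, put
$$
w_y(x):=\exp\frac{\|x\|^2-\|x-y\|^2}{2\theta}.
$$
With $y=\theta v$, this equals $\exp(v^{\mathsf T}x-\theta\|v\|^2/2)$. The definition of $\tau^2$ therefore says that
$$
\mathbb E\,w_y(X)\le1\ \text{ for all }y
\quad\Longleftrightarrow\quad\theta\ge\tau^2. \tag{6}
$$
Each direction of (6) gives one bound.

*Lower bound.* There is nothing to prove if $\tau^2=\infty$, so let $\theta\ge\tau^2$. Let $Y$ have finite distortion and finite $I(X;Y)$, and let $\rho$ be the density of $P_{XY}$ with respect to $P_X\otimes P_Y$. Jensen's inequality and (6) give
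$$
\frac{D_{\max}-\mathbb E\|X-Y\|^2}{2\theta}-I(X;Y)
=\mathbb E\log\frac{w_Y(X)}{\rho(X,Y)}
\le\log\iint w_y(x)\,P_X(dx)P_Y(dy)\le0. \tag{7}
$$
Take $\theta=\tau^2$.

*Binary upper bound.* Let $0<\theta<\tau^2$. By (6), some $a$ satisfies $\mathbb E\,w_a(X)>1$. For $0<q\le\frac12$, the function $q^{-1}\log(1-q+qw_a)$ is at least $-2$, and it tends to $w_a-1$ as $q\downarrow0$. By Fatou's lemma, we can fix $q$ with
$$
\mathbb E\log\bigl(1-q+qw_a(X)\bigr)>0.
$$
Let $Q$ put mass $1-q$ at $0$ and mass $q$ at $a$. Then $Z(x)=e^{-\|x\|^2/(2\theta)}(1-q+qw_a(x))$, so Lemma 1 gives $L_\theta(G)<D_{\max}/(2\theta)$. Writing $I_0$ for the mutual information of $G$ and $D_{\max}-\delta_0$ for its distortion, we obtain
$$
0\le I_0<\frac{\delta_0}{2\theta}.
$$
For $0<\delta\le\delta_0$, use $G$ with probability $\delta/\delta_0$, independently of $X$, and otherwise output $0$. The output lies in $\{0,a\}$, and the distortion is $D_{\max}-\delta$. Mutual information is convex in the channel, so
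$$
R_2(D_{\max}-\delta)\le\frac{\delta}{\delta_0}I_0\le\frac{\delta}{2\theta}.
$$
Divide by $\delta$, let $\delta\downarrow0$, and then let $\theta\uparrow\tau^2$. The lower bound and (5) complete the proof. ∎

## V. Conclusion

The SLB criterion of [1] follows from identity (3), which splits the excess rate of GRM into the component gaps and a penalty for unequal distortions. The scalar converse and the optimality of two codewords both follow from the Gibbs form of a test channel. In the first case, that form forces equal error variances. In the second, it turns the definition of the sub-Gaussian proxy into a binary channel.

## Appendix: Optimality of GRM for Multivariate GMMs

Let $\Sigma\wedge\theta$ be the matrix obtained from $\Sigma$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,\theta)$.

**Proposition 1** (Exact optimality region). For a GMM and $0<D<D_{\max}$, we have $R_{\mathrm{GRM}}(D)=R(D)$ if and only if there are $\theta>0$ and a matrix $N$ with $\operatorname{tr}N=D$ such that
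$$
\Sigma_k\wedge\theta=N
\quad\text{and}\quad
(\theta\mathbf I-N)(\mu_k-\mu_1)=0
\qquad\text{for all }k. \tag{8}
$$

*Proof. Necessity.* Take $\theta$, $N$ and the channel from the proof of Theorem 2. The linear coefficients in (4) show that $(N^{-1}-\theta^{-1}\mathbf I)Y$ is almost surely constant. Since $\mathbb E[Y\mid T=k]=\mu_k$, multiplying by $\theta N$ gives the second condition in (8).

For component channels of the form (F3),
$$
L_\theta=I(X;T)+\frac12\sum_{k,m}\pi_k\Bigl[\log\frac{\lambda_{k,m}}{n_{k,m}}+\frac{n_{k,m}}{\theta}\Bigr].
$$
Each bracket has the unique minimizer $n_{k,m}=\min(\lambda_{k,m},\theta)$ on $(0,\lambda_{k,m}]$. Our channel minimizes $L_\theta$, so $N=\Sigma_k\wedge\theta$.

*Sufficiency.* Let $V$ be the range of $\theta\mathbf I-N$. For each $k$, it is spanned by the eigenvectors of $\Sigma_k$ with eigenvalues below $\theta$. Write $X=(X',X'')$ in $V^\perp\oplus V$. Given $T=k$, the two parts are independent, and by (8) the Gaussian law of $X''$ does not depend on $k$. Thus $X''$ is independent of $X'$ and has covariance $N|_V\preceq\theta\mathbf I$.

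Put $r=\dim V^\perp$ and $D''=\operatorname{tr}(N|_V)$, so that $D=r\theta+D''$. We have $r\ge1$, since otherwise $D=D_{\max}$. Using the error covariance $N$ in every component gives
$$
R_{\mathrm{GRM}}(D)\le h(X)-\tfrac12\log\det(2\pi eN)
=h(X')-\tfrac r2\log(2\pi e\theta)=:A.
$$
Now let $Y=(Y',Y'')$ have finite $I(X;Y)$ and distortions $t',t''$ on the two subspaces, with $t'+t''\le D$. Apply (F2) and $\log s\le s-1$ to $X'$. Apply (7) to the centered version of $X''$, whose proxy is at most $\theta$; this term is absent if $V=\{0\}$. By independence,
$$
I(X;Y)\ge I(X';Y')+I(X'';Y'')
\ge A+\frac{r\theta-t'}{2\theta}+\frac{D''-t''}{2\theta}\ge A.
$$
Hence $R(D)\ge A\ge R_{\mathrm{GRM}}(D)$, and (2) gives equality. ∎

**Example 1** (Optimality above the SLB). Append to a scalar GMM an independent $\mathcal N(0,\varepsilon)$ coordinate, where $0<\varepsilon<\min_k\sigma_k^2$. For $2\varepsilon<D<\varepsilon+\min_k\sigma_k^2$, condition (8) holds with $\theta=D-\varepsilon$ and $N=\operatorname{diag}(\theta,\varepsilon)$. Proposition 1 and Corollary 1 give $R_{\mathrm{GRM}}(D)=R(D)>\mathrm{SLB}(D)$ on this interval.
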